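# Permutation p-Values of MMD without Resampling: Exponential Accuracy and Quasi-Linear Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact p-value of the Maximum Mean Discrepancy (MMD) permutation test is an average over exponentially many relabellings, and Monte Carlo needs about $\varepsilon^{-2}$ of them to reach error $\varepsilon$. We give a deterministic algorithm whose cost is polylogarithmic in $1/\varepsilon$. Let the sample sizes be $n\le m$, put $N=n+m$, and suppose that the two populations have densities bounded below on some common interval. For the univariate Laplace kernel, with high probability over the data, the whole permutation distribution is computed to error $n^{-\kappa}$, for any fixed $\kappa$, in $\mathcal O(N\log N)$ operations. Error $e^{-L}$ costs $NL^{\mathcal O(1)}$ operations after sorting, for $L$ up to a constant multiple of $n$. Arbitrarily small p-values are computed to small relative error in polynomial time. For the Gaussian kernel in any fixed dimension and light-tailed data, error $n^{-\kappa}$ is also reached in quasi-linear time. An assumption on the data is needed for exponential accuracy, since we prove that the worst-case problem is #P-hard.

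## 1 Introduction

A two-sample test decides whether two sets of observations share a distribution. The Maximum Mean Discrepancy (MMD) does this by comparing kernel mean embeddings [1]. It is usually calibrated by permutation, which is valid for all sample sizes and gives minimax power guarantees [2]. The resulting p-value is an average over $\binom Nn$ relabellings of the pooled sample.

Fast algorithms now exist for the statistic itself. Bodenham and Kawahara [3] evaluate it in $\mathcal O(N\log N)$ time for the univariate Laplace kernel, and Choi, Pandey and Sarkar [4] obtain sub-quadratic minimax tests in several dimensions. Zhong, Yang, Gong and Fu [5] use prefix and suffix accumulators to compute an unbiased variance estimate in $\mathcal O(N\log N)$ time for unequal sample sizes. The variance does not determine the p-value, however, because the null distribution is not normal.

Existing calibration methods trade accuracy for time. Drawing $B$ permutations gives error of order $B^{-1/2}$. Multilevel splitting reaches smaller p-values but still has Monte Carlo error [6]. Curves fitted to a few permutation moments have no adjustable error bound [7, 8]. Other methods save time by changing the test [9, 10]. Deterministic Fourier methods are classical for linear statistics [11, 12]. For general quadratic statistics of independent signs, the deterministic algorithm of [13] has cost exponential in a power of $1/\varepsilon$.

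We show that the accumulators of [3, 5] give access to the entire permutation distribution. Error $n^{-\kappa}$ costs $\mathcal O(N\log N)$ operations, compared with about $Nn^{2\kappa}$ for Monte Carlo. Error $e^{-L}$ costs $NL^{\mathcal O(1)}$, compared with about $Ne^{2L}$ (Theorem 9). The first guarantee extends, with extra logarithmic factors, to the multivariate Gaussian kernel (Theorem 10). To our knowledge, no such guarantees were known for an MMD permutation test.

The proof has two main ingredients. The first is a computation of permutation moments of growing order in linear time. The second is a proof that the permutation distribution, although discrete, is typically smooth down to exponentially small scales. For this we use signed point configurations whose prefix and suffix accumulators both vanish.

Several supporting tools are classical: Laguerre expansion [14], Fourier-series inversion [12, 15], Götze's symmetrization [16], and Edgeworth expansion for sampling without replacement [17, 18].

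Section 2 fixes the setting. Section 3 develops the algorithm, and Section 4 proves its guarantees and the hardness result. Longer derivations are in the appendices.

## 2 Background

### 2.1 Maximum Mean Discrepancy

Let $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_m\sim\mathbb Q$ be independent observations in $\mathbb R^d$, with $2\le n\le m$. Write $z_1,\dots,z_N$ for the pooled sample. We consider the kernels

$$k_{\rm L}(x,y)=e^{-|x-y|/\sigma}\quad(d=1),\qquad k_{\rm G}(x,y)=e^{-\|x-y\|^2/(2\sigma^2)} .$$

A *labelling* is a vector $\xi\in\{0,1\}^N$ with $n$ ones. Let $\tilde{\mathbf K}$ be the Gram matrix with its diagonal set to zero, and let $(n)_j$ be the falling factorial. The unbiased estimator is

$$\widehat{\rm MMD}^2(\xi)=\frac{\xi^\top\tilde{\mathbf K}\xi}{(n)_2}+\frac{(\mathbf 1-\xi)^\top\tilde{\mathbf K}(\mathbf 1-\xi)}{(m)_2}-\frac{2\xi^\top\tilde{\mathbf K}(\mathbf 1-\xi)}{nm}.$$

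### 2.2 Permutation distribution of the unbiased MMD estimator

Choose unit vectors $f_i$ with $\langle f_i,f_j\rangle=k(z_i,z_j)$, and define

$$\gamma=\frac{n-1}{N-2},\qquad u_i=\xi_i-\gamma,\qquad V=\frac1{\sqrt n}\sum_iu_if_i,\qquad W=\|V\|^2 .$$

The sum $\sum_i u_i^2$ is the same for all labellings. Completing the square therefore gives

$$\widehat{\rm MMD}^2(\xi)=\frac{n(N-1)(N-2)}{(n)_2(m)_2}\,W(\xi)+\text{a term independent of }\xi .$$

We will use $\gamma\le n/N\le1/2$, $\sum_i|u_i|\le2n$ and $0\le n-\gamma N\le1$.

Write $\Pr_\xi$ and $\mathbb E_\xi$ for a uniformly random labelling with the data held fixed. Put

$$p(t)=\Pr\nolimits_\xi(W\ge t),\qquad \varphi(s)=\mathbb E_\xi e^{isW}.$$

The exact p-value is $p_{\rm obs}=p(W_{\rm obs})$, where $W_{\rm obs}$ corresponds to the observed labelling. It is at least $2^{-N}$.

**Lemma 1.** *For any vectors with $\|f_i\|\le1$, we have $\mathbb E_\xi e^{W/8}\le6$.*

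*Proof.* Let $\bar f$ be the mean of the $f_i$. Then

$$\sqrt n\,V=\sum_i\xi_i(f_i-\bar f)+(n-\gamma N)\bar f. \tag{1}$$

Write $e^{W/8}$ as the average of $e^{\langle g,V\rangle/2}$ over a standard Gaussian vector $g$. By Hoeffding's comparison [19, Theorem 4], the expectation of a convex function of a sample sum can only increase under sampling with replacement. So we may sample with replacement.

The norm of the sum in (1) then has mean at most $\sqrt n$ and bounded differences $2$. Hence $\|V\|\le2+Y$, where $Y\ge0$ and $\Pr(Y>y)\le e^{-y^2/2}$. This gives $\mathbb Ee^{W/8}\le e\,\mathbb Ee^{Y^2/4}\le2e$. ∎

### 2.3 Sampling assumption and cost model

**Assumption (O).** There are a cube $I\subset\mathbb R^d$ and $c_0>0$ such that $\mathbb P\ge c_0\,{\rm Unif}(I)$ and $\mathbb Q\ge c_0\,{\rm Unif}(I)$. The bandwidth is a symmetric function of the pooled sample with values in a fixed interval $[\sigma_0,\sigma_1]\subset(0,\infty)$.

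The assumption covers both null and alternative hypotheses. It allows atoms, ties and the clipped median heuristic.

As in [3, 5], we count exact real arithmetic operations, comparisons and evaluations of elementary functions. Constants $c,C>0$, and the threshold meant by "large $n$", may depend on $\mathbb P,\mathbb Q,d,\sigma_0,\sigma_1$ and on parameters declared fixed. They do not depend on $m$. The algorithms use no knowledge of $\mathbb P$ or $\mathbb Q$.

## 3 Recovery of the permutation distribution and accelerated computation

### 3.1 Recovery from moments

Let $\Lambda_r(w)$ be the Laguerre polynomial of degree $r$ evaluated at $w/8$. Define the *Laguerre moments* $\ell_r=\mathbb E_\xi\Lambda_r(W)$. Inner products are extended bilinearly to complex vectors, while norms are Hermitian.

**Lemma 2.**

*(a) For a real vector $v$ and a complex vector $\Delta$,*

$$|\Lambda_r(\langle v+\Delta,v+\Delta\rangle)|\le2\exp\big(\|v\|^2/8+5r\|\Delta\|\big).$$

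*(b) Suppose $|\hat\ell_r-\ell_r|\le\eta$ for $r\le R$. For $\Omega\ge1$ and $0<s\le\Omega$, put*

$$\hat\varphi(s)=(1-\zeta)\sum_{r=0}^R\hat\ell_r\zeta^r,\qquad \zeta=\frac{8is}{8is-1}. \tag{2}$$

*Then $|\hat\varphi(s)-\varphi(s)|\le(R+1)\eta+C\Omega^2e^{-R/(130\Omega^2)}$.*

*Proof.* At $x\ge0$, the $j$th derivative of the Laguerre polynomial of degree $r$ has modulus at most $\binom rje^{x/2}$ [20, §§18.9, 18.14]. By Taylor's formula, its modulus at $x+y$ is at most $\exp(x/2+2\sqrt{r|y|})$ for complex $y$. Take $x=\|v\|^2/8$ and $y=(2\langle v,\Delta\rangle+\langle\Delta,\Delta\rangle)/8$. Then

$$2\sqrt{r|y|}\le\sqrt{r\|v\|\|\Delta\|}+r\|\Delta\|\le\frac{1+\|v\|^2}{32}+5r\|\Delta\|,$$

which proves (a).

The Laguerre generating function gives $e^{isw}=(1-\zeta)\sum_{r\ge0}\Lambda_r(w)\zeta^r$. By Lemma 1, $|\ell_r|\le6$. Also $|1-\zeta|\le1$ and $|\zeta|\le1-1/(130\Omega^2)$. Summing the geometric tail proves (b). ∎

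Fix a window $w_0\ge1$. Throughout, $s_j=j\pi/(2w_0)$, with $j$ running over the odd positive integers. Define

$$p_\Omega(t)=\frac12+\frac2\pi\sum_{s_j\le\Omega}\frac{{\rm Im}\big(e^{-is_jt}\varphi(s_j)\big)}{j}. \tag{3}$$

We use Esseen's concentration inequality [21, Chapter 1]. For any random variable $W$ with characteristic function $\varphi$ and any $U>0$,

$$\sup_x\Pr(x\le W\le x+1/U)\le\frac CU\int_0^U|\varphi(s)|\,ds. \tag{4}$$

**Lemma 3.** *For $U\ge2\Omega$ and $0\le t\le w_0$,*

$$|p(t)-p_\Omega(t)|\le C\Big(e^{-w_0/8}+\sum_{\Omega<s_j\le U}\frac{|\varphi(s_j)|}j+\frac1U\int_0^U|\varphi(s)|\,ds\Big).$$

*Proof.* The square wave $H(v)=\frac12+\frac2\pi\sum_j\sin(s_jv)/j$ equals $1$ on $(0,2w_0)$ and $0$ on $(-2w_0,0)$. Take an even Schwartz function $\psi$ whose Fourier transform has values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$.

The convolution $H_U=H*U\psi(U\,\cdot)$ is bounded by a constant, and

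$$|H_U(v)-\mathbb I\{v\ge0\}|\le C(1+U|v|)^{-2}\qquad(|v|\le w_0).$$

By Lemma 1 and (4), the first and third terms of the claimed bound control $|\mathbb E_\xi H_U(W-t)-p(t)|$. Comparing Fourier coefficients shows that the second term controls $|\mathbb E_\xi H_U(W-t)-p_\Omega(t)|$. ∎

### 3.2 Exact moments through prefix and suffix accumulators

The constraint on the number of ones can be imposed at the end of a moment computation.

**Lemma 4.** *For any function $F$ on $\{0,1\}^N$, its expectation under independent Bernoulli$(x)$ coordinates is a polynomial in $x$. Replacing each $x^j$ by $(n)_j/(N)_j$ gives $\mathbb E_\xi F$.*

*Proof.* This holds for each product $\prod_{i\in S}\xi_i$, and these products span all functions. ∎

Consider the Laplace kernel, and sort the pooled sample. For a block $B=\{a,\dots,b\}$ of consecutive indices, put $e_B=k_{\rm L}(z_a,z_b)$ and

$$\mathcal A_B=\sum_{i\in B}\frac{u_ik_{\rm L}(z_i,z_b)}{\sqrt n},\qquad \mathcal Z_B=\sum_{i\in B}\frac{u_ik_{\rm L}(z_a,z_i)}{\sqrt n},\qquad W_B=\sum_{i,j\in B}\frac{u_iu_jk_{\rm L}(z_i,z_j)}n.$$

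The first two are the prefix and suffix accumulators of [3, 5], weighted by the labels. Let $B'$ be the next block, and let $\lambda$ be the kernel value across the gap. Then

$$\begin{aligned}\mathcal A_{B\cup B'}&=\mathcal A_{B'}+\lambda e_{B'}\mathcal A_B,\qquad \mathcal Z_{B\cup B'}=\mathcal Z_B+\lambda e_B\mathcal Z_{B'},\\ W_{B\cup B'}&=W_B+W_{B'}+2\lambda\mathcal A_B\mathcal Z_{B'}.\end{aligned}\tag{5}$$

Give the monomial $\mathcal A_B^i\mathcal Z_B^jW_B^l$ the *weight* $i+j+2l$. The *table of order $D$* of a block lists the Bernoulli$(x)$ expectations of all monomials of weight at most $D$. Each entry is a polynomial in $x$ of degree at most $D$.

The identities (5) preserve total weight, and disjoint blocks are independent under Bernoulli labels. Hence two tables of order $D$ can be merged, by a bilinear map, in $D^{\mathcal O(1)}$ operations.

**Proposition 5.** *For the Laplace kernel and any sorted data, $\ell_0,\dots,\ell_R$ can be computed exactly in $\mathcal O(NR^4)$ operations.*

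*Proof.* Append the points one at a time, keeping only the entries of weight at most $2R$ that do not involve $\mathcal Z$. With $v=u_i/\sqrt n$, the update is

$$(\mathcal A,W)\mapsto(\lambda\mathcal A+v,\;W+2\lambda v\mathcal A+v^2).$$

This map is a composition of a scaling, a shear and two shifts. Each needs at most one binomial sum of length $\mathcal O(R)$ per entry. There are $\mathcal O(R^2)$ entries, each with $\mathcal O(R)$ coefficients. Perform the update for both values of $\xi_i$, and combine the results with weights $1-x$ and $x$.

At the end, Lemma 4 gives $\mathbb E_\xi W^r$ for $r\le R$, and hence the Laguerre moments. ∎

### 3.3 Accelerated computation of the Laguerre moments

The order $R$ must grow with $n$. The next proposition shows that tables of constant order suffice inside each block.

**Proposition 6.** *Fix an integer $D\ge8$, and let $R\le n^{1/9}$. For the Laplace kernel, any sorted data and large $n$, the moments $\ell_0,\dots,\ell_R$ can be computed to error $Cn^{1-D/8}$ in $\mathcal O(N)+n^{3/4}R^{\mathcal O(1)}$ operations.*

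*Proof.* Split the sample into $J\le\lceil n^{3/4}\rceil$ consecutive blocks $B_j$, each of size at most $2Nn^{-3/4}$. Compute their tables of order $D$, at total cost $\mathcal O(N)$. Declare all entries of higher weight to be zero. Merge the tables at order $2R$ and apply Lemma 4 to obtain $\hat\ell_r$. This has the stated cost.

To identify the output, put $V_j=n^{-1/2}\sum_{i\in B_j}u_if_i$ and

$$F(\tau)=\Lambda_r\Big(\Big\langle\sum_j\tau_jV_j,\sum_j\tau_jV_j\Big\rangle\Big),\qquad\tau\in\mathbb C^J .$$

The degree of a term in $\tau_j$ equals its weight in block $j$. Let $E_j$ be the operator that keeps the terms of $\tau_j$-degree greater than $D$. Since merging is multilinear in the tables,

$$\hat\ell_r-\ell_r=\mathbb E_\xi\Big[\Big(\prod_j(1-E_j)F\Big)(\mathbf 1)-F(\mathbf 1)\Big]. \tag{6}$$

By the Chernoff bound for sampling without replacement, every block contains at most $4n^{1/4}$ ones, except with probability $Je^{-cn^{1/4}}$. On this event $\|V_j\|\le6n^{-1/4}$ for all $j$.

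Put $\rho=n^{1/8}$ and fix a nonempty set $S$ of blocks. Let $|\tau_j|=\rho$ for $j\in S$, and let $\tau_j=1$ otherwise. Then $\sum_j\tau_jV_j$ is within $12n^{-1/8}|S|$ of $V$. For large $n$, Lemma 2(a) gives $|F(\tau)|\le2e^{W/8+|S|}$. Cauchy's estimate now yields

$$\Big|\Big(\prod_{j\in S}E_jF\Big)(\mathbf 1)\Big|\le2e^{W/8}(e\rho^{-D})^{|S|}.$$

Sum over $S$ and use Lemma 1. The event above contributes at most $12\{(1+e\rho^{-D})^J-1\}\le Cn^{1-D/8}$ to (6).

For every labelling, $\sum_j\|V_j\|\le2\sqrt n$. So the absolute values of the coefficients of $F$ sum to at most $(1+n)^R$. The exceptional event contributes at most $J(1+n)^Re^{-cn^{1/4}}$, which decays faster than any power of $n$. ∎

The Gaussian kernel has no identity like (5). We replace it by a low-rank expansion, in Appendix B.

**Proposition 7.** *Fix $D$ and $d$. Let $R\le n^{1/30}$, $\sigma\ge\sigma_0$ and $\max_i\|z_i\|\le C\log n$. For the Gaussian kernel and large $n$, the moments $\ell_0,\dots,\ell_R$ can be computed to error $Cn^{-D/12}$ in $N(\log n)^{\mathcal O(dD)}$ operations.*

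These steps combine into the following procedure.

> **Algorithm 1. Deterministic permutation distribution**
>
> **Require:** pooled sample, sizes $n,m$, bandwidth $\sigma$, accuracy parameter $L\ge\log n$.
>
> 1. Set $\Omega=L^2\log L$ for $k_{\rm L}$, or $\Omega=n^{1/70}$ for $k_{\rm G}$.
> 2. Set $w_0=16L$ and $R=\lceil600\,\Omega^2L\rceil$.
> 3. Compute $\hat\ell_0,\dots,\hat\ell_R$ by Proposition 5, 6 or 7.
> 4. Compute $\hat\varphi(s_j)$ from (2) for all $s_j\le\Omega$.
> 5. Define $\hat p$ on $[0,w_0]$ by (3), with $\hat\varphi$ in place of $\varphi$. Set $\hat p=1$ below $0$ and $\hat p=0$ above $w_0$.
>
> **Return** $\hat p$.

## 4 Accuracy and efficiency

### 4.1 Smoothness of the permutation distribution

Lemma 3 is useful only if $\varphi$ is small over a very long range of frequencies. We now show that this holds for typical data.

Under (O), each observation can be generated by first tossing a coin with success probability $c_0$. On success, it is drawn from ${\rm Unif}(I)$ and called *regular*. Besides the uniform labelling, we will need the *restricted relabelling*. This permutes the observed labels uniformly among the regular observations and leaves the other labels unchanged.

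For either scheme, let $\varphi_\sigma$ be the conditional characteristic function of $W$ at bandwidth $\sigma$. Put $\varphi^*(s)=\sup_{\sigma_0\le\sigma\le\sigma_1}|\varphi_\sigma(s)|$.

**Proposition 8.** *Assume (O). For either scheme and all $s\ge1$,*

$$\mathbb E\varphi^*(s)\le\begin{cases}Cns\,\exp\big(-c\min\{\sqrt s,n\}\big)&\text{for }k_{\rm L},\\[2pt] C_q\,ns\,(n^{-1/2}+s^{-1})^q&\text{for }k_{\rm G}\text{ and every fixed }q.\end{cases}$$

The proof is in Appendix A.

### 4.2 Uniform accuracy of the algorithm

The probabilities in the following theorems refer only to the data.

**Theorem 9.** *Assume (O), use the univariate Laplace kernel, and let $n$ be large. The following hold for every $m\ge n$.*

1. *Fix $\kappa\ge1$. In $\mathcal O(N\log N)$ operations, Algorithm 1 returns $\hat p$ such that*
$$\Pr\Big(\sup_t|\hat p(t)-p(t)|>n^{-\kappa}\Big)\le n^{-\kappa}.$$
2. *Let $\log n\le L\le cn$. In $\mathcal O(N\log N+NL^{21})$ operations, Algorithm 1 returns $\hat p$ such that*
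$$\Pr\Big(\sup_t|\hat p(t)-p(t)|>e^{-L}\Big)\le e^{-L}.$$

*Proof.* Take $U=e^{2L}$. Recall that $n\le e^L$ and $\sqrt\Omega=L\sqrt{\log L}$. If the constant in $L\le cn$ is small enough, Proposition 8 gives

$$\mathbb E\varphi^*(s)\le Ce^{-4L}\qquad(\Omega\le s\le U). \tag{7}$$

Therefore the random variable

$$\sum_{\Omega<s_j\le U}\frac{\varphi^*(s_j)}j+\frac1U\int_\Omega^U\varphi^*(s)\,ds$$

has expectation at most $CLe^{-4L}$. By Markov's inequality it is at most $e^{-2L}$, except with probability $CLe^{-2L}\le e^{-L}/2$. Outside that event, Lemma 3 gives

$$\sup_{0\le t\le w_0}|p(t)-p_\Omega(t)|\le C(1+\Omega)e^{-2L}=o(e^{-L}).$$

This holds simultaneously for all admissible bandwidths. For $t>w_0$, Lemma 1 gives $p(t)\le6e^{-2L}$.

If the moments have error at most $\eta$, Lemma 2(b) gives

$$\sup_{0\le t\le w_0}|\hat p(t)-p_\Omega(t)|\le CL\big(R\eta+\Omega^2e^{-4L}\big). \tag{8}$$

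For part 2, use Proposition 5. Then $\eta=0$ and $R^4=\mathcal O(L^{21})$.

For part 1, take $L=\kappa\log n$ and use Proposition 6 with $D=\lceil24\kappa\rceil$. Then $\eta\le Cn^{-2\kappa}$ and $R$ is polylogarithmic in $n$, so the cost after sorting is $\mathcal O(N)$.

In both cases (8) is $o(e^{-L})$. Steps 4 and 5 cost $\mathcal O(w_0\Omega R)$ operations, which is within the stated bounds. ∎

In particular, the deterministic test that rejects when $\hat p(W_{\rm obs})\le\alpha$ has size at most $\alpha+2n^{-\kappa}$. On the event of part 1, it agrees with the exhaustive permutation test unless $|p_{\rm obs}-\alpha|\le n^{-\kappa}$.

**Theorem 10.** *Fix $d$ and $\kappa\ge1$, and use the Gaussian kernel. Assume (O), that $\|X_1\|$ and $\|Y_1\|$ have a finite exponential moment, and that $N$ is at most a fixed power of $n$. For large $n$, the error guarantee of Theorem 9(1) holds at a cost of $N(\log N)^{\mathcal O(d\kappa)}$ operations.*

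*Proof.* Take $L=\kappa\log n$. Since $\Omega=n^{1/70}$, Proposition 8 gives (7) when $q$ is a large enough constant. Except with probability $n^{-\kappa}/2$, all observations have norm at most $C\log n$.

We also have $R\le n^{1/30}$. Proposition 7 with $D=\lceil24\kappa\rceil$ then gives $\eta\le Cn^{-2\kappa}$. The rest of the preceding proof is unchanged. ∎

The function $\hat p$ is $\mathcal O(\Omega)$-Lipschitz on $[0,w_0]$. Hence $W_{\rm obs}$ may also be computed from the approximate features of Appendix B. This gives $p_{\rm obs}$ to error $\mathcal O(n^{-\kappa})$ with no quadratic-time step.

### 4.3 Small p-values and arbitrary data

If a small shift of the threshold is allowed, no assumption on the data is needed.

**Proposition 11.** *For the Laplace kernel, any sorted data, any $t$, any $L\ge2$ and any $0<\delta<1$, one can compute $\tilde p$ with*

$$p(t)-e^{-L}\le\tilde p\le p(t-\delta)+e^{-L}$$

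*in $N(L/\delta)^{\mathcal O(1)}$ operations.*

*Proof.* Take $w_0=CL$. Return $1$ if $t\le0$ and $0$ if $t>w_0$.

Otherwise, convolve the square wave $H$ with a centred normal density of standard deviation $h=\delta/(C\sqrt L)$. Evaluate the result at $W-t+\delta/2$. The value always lies in $[0,1]$. When $W\le w_0$, it is at least $1-e^{-2L}$ if $W\ge t$, and at most $e^{-2L}$ if $W<t-\delta$. By Lemma 1, its expectation satisfies the desired inequalities with $e^{-L}/2$ in place of $e^{-L}$.

This expectation is the full series (3) with its terms multiplied by $e^{-h^2s_j^2/2}$. Truncate the series at $\Omega=C'L/\delta$, for a sufficiently large $C'$. Evaluate its terms by Lemma 2(b) and Proposition 5, with $R=\lceil C\Omega^2(L+\log\Omega)\rceil$. The additional error is at most $e^{-L}/2$. ∎

Thus $\tilde p+e^{-L}$, computed at $t=W_{\rm obs}$, is a valid p-value for every null distribution. Under (O) the shift can be removed, however small $p_{\rm obs}$ is.

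**Theorem 12.** *Assume (O), use the Laplace kernel, and let $n$ be large. Let $0<\varepsilon<1$ satisfy $\log(N/\varepsilon)\le cn$. A deterministic algorithm using $(N/\varepsilon)^{\mathcal O(1)}$ operations returns $\tilde p$ such that $|\tilde p/p_{\rm obs}-1|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Apply Proposition 11 with $t=W_{\rm obs}$, $\delta=(\varepsilon/N)^3$ and $L=N+\log(2/\varepsilon)$. Call a threshold $t$ *bad* if $p(t)>0$ and $p(t-\delta)>(1+\varepsilon/2)p(t)$. Since $p_{\rm obs}\ge2^{-N}$, the algorithm succeeds unless $W_{\rm obs}$ is bad.

Along an increasing sequence of bad thresholds spaced at least $\delta$ apart, $p$ falls by a factor $1+\varepsilon/2$ at each step. Such a sequence has at most $CN/\varepsilon$ terms. So the bad set is covered by $CN/\varepsilon$ intervals of length $2\delta$.

The bad set and the bandwidth depend only on the unlabelled pooled sample. The restricted relabelling preserves the law of the labelled sample, viewed as a multiset. Applying (4) to that scheme gives

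$$\Pr(W_{\rm obs}\text{ is bad})\le\frac{CN}\varepsilon\,\delta\int_0^{1/\delta}\mathbb E\varphi^*(s)\,ds\le\frac{CN}\varepsilon\,\delta\log^3(1/\delta)\le\varepsilon .$$

In the second step we used $\varphi^*\le1$ for $s\le\log^3(1/\delta)$ and Proposition 8 beyond that point. ∎

The next result shows that Theorem 9(2) has no polynomial-time counterpart for all inputs in the bit model, unless ${\rm FP}=\#{\rm P}$. Its proof is in Appendix C.

**Proposition 13.** *Represent sorted data by the rational numbers $k_{\rm L}(z_i,z_{i+1})$, and let $n=m$. Computing $p_{\rm obs}$ exactly is #P-hard. For every fixed $\theta\in(0,1)$, computing $p(t)$ at a given rational $t$ to error $2^{-N^\theta}$ is also #P-hard.*

## 5 Conclusion

We have studied the cost of calibrating the MMD permutation test, with the following results.

1. For the univariate Laplace kernel, any inverse-polynomial accuracy for the whole permutation distribution costs the same order of operations as sorting. This holds for every ratio of sample sizes.
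2. The cost is polynomial in the number of digits, up to a number of digits proportional to $n$. Arbitrarily small p-values can be approximated in relative error in polynomial time.
3. Inverse-polynomial accuracy is also attainable in quasi-linear time for the Gaussian kernel in fixed dimension.
4. Exponential accuracy relies on the randomness of the data, since the worst-case problem is #P-hard.
5. These are complexity results. The exponents and sample-size thresholds in the proofs are large, and we report no experiments. A tuned floating-point implementation remains to be developed.

## Appendix A. Decay of the characteristic function

This appendix proves Proposition 8.

### A.1 Decoupling

For both kernels, $|\partial_\sigma k|\le C$ on $[\sigma_0,\sigma_1]$. Thus $|\partial_\sigma W|\le Cn$ and $|\partial_\sigma\varphi_\sigma(s)|\le Cns$. Integrating the derivative of $|\varphi_\sigma|^2$ gives

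$$\mathbb E\varphi^*(s)^2\le Cns\,\sup_\sigma\big(\mathbb E|\varphi_\sigma(s)|^2\big)^{1/2}. \tag{9}$$

We may therefore fix $\sigma$. For two independent draws $\xi,\xi'$ from the relabelling scheme,

$$\mathbb E|\varphi_\sigma(s)|^2=\mathbb E\,e^{is(W(\xi)-W(\xi'))}.$$

Call $(\xi_i,\xi_i')$ the *type* of index $i$. We claim that, except with probability $Ce^{-cn}$, there are at least $cn$ regular indices of each of the types $(1,0)$ and $(0,0)$.

- For the uniform scheme, the two type counts are hypergeometric, with at least $n$ draws and success probability at least $1/2$. Regularity is independent of the types.
- For the restricted scheme, the numbers of regular ones and regular zeros are within a factor $2$ of their means, except with probability $Ce^{-cn}$. The regular type counts are then hypergeometric, with at least $c_0n/2$ draws and success probability at least $1/5$.

The claim follows from Hoeffding's inequality in both cases.

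Condition on the labels and on the set of regular indices. Choose disjoint sets $S_1,S_2$ of regular indices, each of size $b=\lfloor cn\rfloor$, with $S_1$ of type $(1,0)$. Take $S_2$ of type $(1,0)$ if $\gamma\le1/4$, and of type $(0,0)$ otherwise.

For $i\in S_1$ and $j\in S_2$, the coefficient $u_iu_j-u_i'u_j'$ is a constant $\beta$. It equals $1-2\gamma$ in the first case and $-\gamma$ in the second, so $|\beta|\ge1/4$. After conditioning on all other observations, the phase has the form

$$F_1(z_{S_1})+F_2(z_{S_2})+\omega\sum_{i\in S_1,\,j\in S_2}k(z_i,z_j),\qquad\omega=\frac{2\beta s}n .$$

Let $z_i'$, for $i\in S_1$, be independent copies of the $z_i$. Define

$$g(x)=\sum_{i\in S_1}\big(k(x,z_i)-k(x,z_i')\big),\qquad\chi=\frac1{|I|}\int_Ie^{i\omega g(x)}\,dx .$$

Apply the Cauchy–Schwarz inequality in $z_{S_2}$, as in [16], expand the square, and integrate out $z_{S_2}$. This gives

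$$\mathbb E|\varphi_\sigma(s)|^2\le Ce^{-cn}+\big(\mathbb E|\chi|^b\big)^{1/2}. \tag{10}$$

The roots in (9) and (10) only change $c$ and $q$. It thus suffices to prove

$$\mathbb E|\chi|^b\le\begin{cases}Ce^{-c\min\{\sqrt s,n\}}&\text{for }k_{\rm L},\\ C_q(n^{-1/2}+s^{-1})^q&\text{for }k_{\rm G}.\end{cases}\tag{11}$$

### A.2 Two elementary estimates

Put $\Gamma(x)=1-\cos x$, and let $\vartheta$ be an argument of $\chi$. Then

$$|\chi|^b\le e^{-b(1-|\chi|)},\qquad1-|\chi|=\frac1{|I|}\int_I\Gamma(\omega g(x)-\vartheta)\,dx. \tag{12}$$

The function $\sqrt\Gamma$ is even and subadditive. Hence, for integers $\nu_l$ with $\sum_l\nu_l=0$,

$$\Gamma\Big(\omega\sum_l\nu_lg(x_l)\Big)\le\Big(\sum_l|\nu_l|\Big)\sum_l|\nu_l|\,\Gamma(\omega g(x_l)-\vartheta). \tag{13}$$

Next, let $Y$ be a constant plus a sum of $\rho\ge1$ independent uniform variables on intervals of length $h$. Its density is unimodal. It is bounded by $C/(h\sqrt\rho)$, by Fourier inversion when $\rho\ge2$ and trivially when $\rho=1$.

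Comparing a sum with an integral on each side of the mode shows that $\omega Y$ modulo $2\pi$ has density at most $C(1+1/(|\omega|h\sqrt\rho))$. Therefore, for every $a>0$,

$$\mathbb Ee^{-a\Gamma(\omega Y)}\le\frac C{\sqrt a}\Big(1+\frac1{|\omega|h\sqrt\rho}\Big). \tag{14}$$

### A.3 The Laplace kernel

Let $J=\lfloor c_1\min\{\sqrt s,n\}\rfloor$, where the small constant $c_1$ is chosen below. Put $w=|I|/(J+1)$. If $J$ is below any given constant, (11) is trivial. So assume $J\ge1$ and $w\le\sigma_0$.

**A configuration with vanishing accumulators.** Put $y=w/2$, and define $x\in(0,y)$ by

$$1+\cosh(y/\sigma)=2\cosh(x/\sigma).$$

Equivalently, $\sinh(y/2\sigma)=\sqrt2\sinh(x/2\sigma)$, which gives $x\le3y/4$. Consider the signed measure

$$\nu=\delta_{-y}-2\delta_{-x}+2\delta_0-2\delta_x+\delta_y .$$

It annihilates the functions $1$, $e^{v/\sigma}$ and $e^{-v/\sigma}$. Its potential $G(z)=\int k_{\rm L}(z,v)\,\nu(dv)$ therefore vanishes outside $[-y,y]$. Moreover,

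$$G(z)=-2\sinh\big((y-z)/\sigma\big)\qquad(x\le z\le y). \tag{15}$$

**Translation.** For $\tau\in[0,1]$ and $1\le j\le J$, let $t_j=\inf I+(j-\frac12+\tau)w$. Define

$$Y_j=\int g(t_j+v)\,\nu(dv)=\sum_{i\in S_1}\big(G(z_i-t_j)-G(z_i'-t_j)\big).$$

As $j$ and $\tau$ vary, each translated atom of $\nu$ sweeps out a subinterval of $I$ once. By (12) and (13),

$$\int_0^1\sum_j\Gamma(\omega Y_j)\,d\tau\le64(J+1)(1-|\chi|).$$

Jensen's inequality then gives

$$\mathbb E|\chi|^b\le\sup_\tau\,\mathbb E\exp\Big(-\frac b{128J}\sum_{j=1}^J\Gamma(\omega Y_j)\Big). \tag{16}$$

**Independence.** Fix $\tau$. The functions $G(\cdot-t_j)$ are nonzero on disjoint subintervals of $I$. Put $h=2(y-x)/\sigma$, so that $h\ge c/J$.

Let $z$ be uniform on $I$. By (15), the vector $(G(z-t_j))_{j\le J}$ has the following mixture representation. For each $j$, with probability $c_2/J$, its $j$th coordinate is uniform on $[-h,0]$ and all other coordinates vanish. With the remaining probability, it follows some residual law. Here $c_2>0$ is an absolute constant.

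Use this representation for each $i\in S_1$, and let $\rho_j$ count the indices that select component $j$. Condition on the selections, on the residual values and on all $z_i'$. The $Y_j$ are then independent. Each is a constant plus a sum of $\rho_j$ independent uniform variables.

Suppose more than half of the $\rho_j$ are below $c_2b/(2J)$. Then some set of $\lceil J/2\rceil$ components receives less than half of its expected count. By the Chernoff bound and a union bound, this has probability at most $2^Je^{-c_2b/16}$. For small $c_1$, that is at most $e^{-cn}$.

Otherwise, (14) shows that at least $J/2$ of the independent factors in (16) have expectation at most

$$C\big(\sqrt{J/n}+J^2/s\big).$$

This is at most $e^{-1}$ when $c_1$ is small. Hence $\mathbb E|\chi|^b\le e^{-cn}+e^{-J/2}$, which proves the first case of (11).

### A.4 The Gaussian kernel

Fix distinct interior points $x_0,\dots,x_q$ of $I$, and define

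$$G(z)=\big(k_{\rm G}(z,x_j)-k_{\rm G}(z,x_0)\big)_{j=1}^q\in\mathbb R^q .$$

Let $\tau$ range over a small cube about the origin. Choose this cube so that all $x_j+\tau$ lie in $I$ and all translates $I-\tau$ contain a fixed open cube $I'$. Put

$$Y=\big(g(x_j+\tau)-g(x_0+\tau)\big)_{j=1}^q=\sum_{i\in S_1}\big(G(z_i-\tau)-G(z_i'-\tau)\big).$$

As in (16),

$$\mathbb E|\chi|^b\le\sup_\tau\mathbb E\exp\Big(-c_qn\sum_{j=1}^q\Gamma(\omega Y_j)\Big).$$

The partial derivatives of $G$ at points of $I'$ span $\mathbb R^q$. Otherwise a nontrivial combination of Gaussian functions with distinct centres would be constant on $I'$. By analyticity and decay it would vanish identically, contradicting their linear independence.

Consequently, $(v_1,\dots,v_q)\mapsto\sum_lG(v_l)$ is a submersion at some point of $(I')^q$. By the inverse function theorem, the law of a sum of $q$ independent copies of $G(z-\tau)$ dominates $c_q$ times the uniform law on an axis-parallel cube of side $h_q>0$. The constants do not depend on $\tau$. They can be chosen locally uniformly in $\sigma$, and hence uniformly on $[\sigma_0,\sigma_1]$.

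Divide $S_1$ into groups of size $q$, leaving fewer than $q$ indices aside. Except with probability $C_qe^{-c_qn}$, at least $c_qn$ groups select the uniform component. Given the selections and all other contributions, the coordinates of $Y$ are independent. Applying (14) to each coordinate proves the second case of (11). ∎

## Appendix B. Laguerre moments for the Gaussian kernel

This appendix proves Proposition 7.

### B.1 Low-rank features

Write

$$k_{\rm G}(x,y)=e^{-\|x\|^2/2\sigma^2}e^{-\|y\|^2/2\sigma^2}e^{\langle x,y\rangle/\sigma^2},$$

and truncate the last exponential at degree $\lceil\log^3n\rceil$. This gives explicit features of norm at most $1$ in dimension $M=\mathcal O(\log^{3d}n)$.

For large $n$, every Gram entry changes by at most $e^{-\log^3n}$. So $W$ changes by at most $4ne^{-\log^3n}$. By Lemma 1 and the derivative bound in the proof of Lemma 2, the change in each $\ell_r$ decays faster than any power of $n$. From now on, $f_i\in\mathbb R^M$ denotes these features.

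### B.2 Expansion about a Gaussian law

Put $a=n/N$ and

$$\Sigma=\frac{a(1-a)}n\sum_i(f_i-\bar f)(f_i-\bar f)^\top,\qquad\Psi(h)=e^{-h^\top\Sigma h/2}\,\mathbb E_\xi e^{\langle h,V\rangle}=\sum_\alpha\Psi_\alpha h^\alpha .$$

Note that ${\rm tr}\,\Sigma\le1$. We claim that $|\Psi(h)|\le C$ for complex $h$ with $\|h\|\le n^{1/6}$.

Let $x_i=\langle h,f_i-\bar f\rangle/\sqrt n$. Then $\sum_ix_i=0$ and $|x_i|\le2n^{-1/3}$. The last term of (1) contributes a bounded factor to $\Psi$. Put $b(w)=(1-a)e^{-aw}+ae^{(1-a)w}$. Conditioning independent Bernoulli variables on their sum, as in [17], gives

$$\mathbb E_\xi e^{\sum_jx_j\xi_j}=\frac{\int_{-\pi}^{\pi}\prod_jb(x_j+i\vartheta)\,d\vartheta}{2\pi\Pr({\rm Bin}(N,a)=n)}.$$

The denominator is at least $c/\sqrt n$ by Stirling's formula.

Near zero, $\log b(w)=a(1-a)w^2/2+\mathcal O(a|w|^3)$. So for $|\vartheta|$ below a small constant,

$$\Big|e^{-h^\top\Sigma h/2}\prod_jb(x_j+i\vartheta)\Big|\le Ce^{-n\vartheta^2/8}.$$

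For the remaining $\vartheta$ and large $n$,

$$|b(x_j+i\vartheta)|\le|b(i\vartheta)|+Ca|x_j|\le1-ca .$$

The product is then at most $e^{-cn}$, while $|h^\top\Sigma h|\le n^{1/3}$. Integrating proves the claim. Cauchy's estimate now gives

$$|\Psi_\alpha|\le C(\sqrt M\,n^{-1/6})^{|\alpha|}.$$

Let $Z\sim\mathcal N(0,\Sigma)$. For every polynomial $F$,

$$\mathbb E_\xi F(V)=\sum_\alpha\Psi_\alpha\,\mathbb E\,\partial^\alpha F(Z). \tag{17}$$

Indeed, the identity holds for $F(v)=e^{\langle h,v\rangle}$, and we may compare coefficients in $h$.

Take $F(v)=\Lambda_r(\|v\|^2)$ with $r\le R$, so that only $|\alpha|\le2R$ contributes. Apply Lemma 2(a) and Cauchy's estimate on a polydisc of radius $1/(R\sqrt M)$. Since $\alpha!\le(2R)^{|\alpha|}$, we obtain

$$|\partial^\alpha F(v)|\le Ce^{\|v\|^2/8}(2R^2\sqrt M)^{|\alpha|}.$$

Also $\mathbb Ee^{\|Z\|^2/8}\le C$, and there are at most $M^j$ multi-indices of order $j$. The terms of order $j$ in (17) therefore sum in absolute value to at most

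$$C(2R^2M^2n^{-1/6})^j\le Cn^{-j/12}.$$

Keeping only $|\alpha|\le D$ gives the required accuracy.

### B.3 Cost

The coefficients $\Psi_\alpha$ with $|\alpha|\le D$ are determined by $\Sigma$ and the moments of $V$ up to order $D$. Compute these moments under Bernoulli labels, adding one observation at a time, and apply Lemma 4. This costs $NM^{\mathcal O(D)}$ operations.

For small $t>0$, writing $e^{t\|v\|^2}$ as a Gaussian average gives

$$\mathbb E\big[\partial^\alpha e^{t\|\cdot\|^2}\big](Z)=\det(\mathbf I-2t\Sigma)^{-1/2}\,\mathbb Eh^\alpha,\qquad h\sim\mathcal N\big(0,2t(\mathbf I-2t\Sigma)^{-1}\big).$$

By Wick's formula, the right side can be expanded to order $t^R$ in $M^{\mathcal O(D)}R^2$ operations. Its coefficients give all the Gaussian expectations needed in (17). Since $R^2\le N$, the total cost is as claimed. ∎

## Appendix C. Hardness for arbitrary data

This appendix proves Proposition 13.

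**A weighted knapsack count.** Counting the subsets of given positive integers whose sum is at most a given bound $b$ is #P-hard [22]. For positive integers $a_1,\dots,a_r$ and $a_0\in\{\frac12,\frac32,\dots\}$, define

$$K=\sum_{S\subseteq[r]:\ \sum_{j\in S}a_j<a_0}2^{|S|}4^{r-|S|}.$$

Computing $K$ is also #P-hard. To see this, add to every item an integer $A$ larger than both $b$ and the total weight, and take $a_0=hA+b+\frac12$. Sets with fewer than $h$ elements contribute a known amount, and sets with more contribute nothing. So $K$ reveals the number of original solutions of size $h$. Summing over $h$ gives the original count.

**The data.** Put $H=4\sum_{j=0}^ra_j$. For each $j=0,\dots,r$, create a group of four observations, two at each of two locations. Let the kernel value between these locations be $1-a_j/H$. Separate consecutive groups by gaps with kernel value $1/(10HN^2)$. The interactions between groups then change $nW$ by at most $1/(40H)$.

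Since $n=m$, we have $u_i=\pm\frac12$. The sum of the $u_i$ at one location is $-1$, $0$ or $1$. A group with sums $v,v'$ contributes

$$v^2+v'^2+2(1-a_j/H)vv'$$

to $nW$. This equals $0$ for four labellings of the group, which we call *neutral*. It equals $2a_j/H$ for two labellings, which we call *active*. For all others it is at least $1$. Neutral and active groups contain exactly two ones.

**The exact p-value.** Let the observed labelling make group $0$ active and all other groups neutral. Then $nW_{\rm obs}=2a_0/H\le\frac12$. Every labelling with this pattern has exactly the same value, because neutral groups have zero sum at both locations.

A labelling has $W<W_{\rm obs}$ precisely when three conditions hold: group $0$ is neutral, every other group is neutral or active, and the active set $S$ satisfies $\sum_{j\in S}a_j<a_0$. Hence

$$\binom Nn(1-p_{\rm obs})=4K,$$

which proves the first assertion.

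**Approximation.** Omit group $0$, and add an even number $N'$ of single observations, separated by gaps of the same kind. Each contributes exactly $\frac14$ to $nW$, apart from the interactions already bounded. For $t=(2a_0/H+N'/4)/n$,

$$1-p(t)=K\binom{N'}{N'/2}\Big/\binom N{N/2}.$$

The ratio of binomial coefficients is at least $2^{-4r}$. Choose $N'$ polynomially large in $r$, so that $N^\theta\ge4r+2$. An approximation to error $2^{-N^\theta}$ then determines $K$ by rounding. ∎
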